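# Almost Every Looped Transformer Is a Programmable Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with hand-designed weights, placed in a loop, can act as a general-purpose computer. We prove that the weights need not be designed. Fix an architecture with head dimension $r\ge3$ and width $d\ge2r+1$; one layer, one head and width 7 suffice. For almost every choice of weights, the looped network evaluates NAND circuits of any size and depth written into its input, one level of gates per layer. It does so although every pass overwrites the whole input. With normalized layers and sufficiently sharp attention, almost every network is a stored-program computer, with an input whose length does not depend on the running time. With input injection as well, a randomly initialized or randomly perturbed network of polylogarithmic width runs such a computer forever at the standard softmax temperature.

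## 1 Introduction

A large literature explains how transformers can carry out algorithms by exhibiting weights that do so. Giannou et al. [1] gave one of the most direct explanations. They set the weights of a shallow transformer by hand and fed its output back to its input. The result is a computer: the input sequence holds a program and its memory, and each pass executes one instruction of the universal language SUBLEQ.

They suggested that large models might contain similar machinery, but cautioned that their construction is unrelated to how such models are trained. This leaves a basic question. Is programmability a property of special weights, or of the architecture?

The obstacle is that a loop has no read-only memory. Hand-designed weights leave the program untouched, whereas generic weights move every column on every pass. Known guarantees for random looped networks cope with this by spending new embedding dimensions on each pass [7]. A network of fixed width is then covered for only a bounded number of passes.

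**Our Contributions:** We show that programmability belongs to the architecture. We take the weights as given and design only the input.

**Theorem 1 (Informal).** *Almost every looped transformer of a fixed, standard shape can execute any SUBLEQ program for any prescribed number of steps, using a constant number of loops per instruction.*

The answer is not precomputed in the input. One matrix is prepared from the weights, the memory size and the time bound. Each bit of the program and data then selects one of two vectors for its own columns, and the result is read by an affine function. Table 1 lists the three forms of the theorem.

| Network | Weights | Inverse temperature | Columns | Bits per entry | Formal statement |
|---|---|---|---|---|---|
| Layers and loop of [1] | almost all | $1$ | $T\cdot\mathrm{poly}(S)$ | $O(T^2+\log S)$ | Theorem 2 |
| Normalized layers, same loop | almost all | $\ge\mathrm{poly}(ST)$ | $\mathrm{poly}(S)$ | $O(\log ST)$ | Theorem 3 |
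| Normalized layers, input injection | bounded, plus Gaussian noise | standard | $\mathrm{poly}(S)$ | $O(\log d)$ | Theorem 4, Corollary 2 |

*Table 1: The cost of running $T$ instructions on $S$ bits of memory. The width is constant in the first two rows. In the third it is $d=O(\log^2S)$, and $T$ is unlimited.*

The first row also holds with probability one after gradient descent from a random initialization (Corollary 1). Its precision cannot be reduced below $\Omega(T)$ bits (Proposition 1).

Our inputs are real vectors, attention is unmasked, and the hidden constants are large. We do not claim that natural text triggers these mechanisms.

## 2 Prior Work

Universality results for transformers usually choose the weights [1, 2]. This includes results in which one specially built network is programmed through its prompt [3, 4, 5].

Zhong and Andreas [6] found experimentally that random transformers solve algorithmic tasks when only their embeddings are trained. The closest theoretical work is by Liu, Andoni and Hsu [7]. They prove that random transformers, including looped ones, almost surely simulate smaller transformers through a suitable embedding. Their width grows linearly with the number of passes for one attention-only head, and exponentially for several heads. Their argument does not extend to layer normalization. Our width does not depend on the number of passes, and two of our theorems cover normalization.

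Hsu and Lai [8] prove that a soft prompt makes one random attention layer a universal approximator. Lewandowski, Machado and Schuurmans [9] certify that particular trained and random models are universal under an extended decoding rule. They find a prompt or codebook by search and check it, which gives no guarantee for other weights.

We borrow several ideas. Input injection is taken from [10, 11]. Our anchor columns act as attention sinks [12], and they exploit the dominance of extreme points under sharp attention [13]. The measure estimate in Appendix A.1 follows a pattern used for words in matrix groups [14]. The argument about training is of the kind used in [15]. Perturbing arbitrary weights is the viewpoint of smoothed analysis [16].

## 3 Preliminaries

**The transformer architecture.** A network $\mathsf{TF}$ has $L$ layers, each with $H$ heads, and acts on columns $x_1,\dots,x_n\in\mathbb R^d$. A *plain layer*, as in [1], computes

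$$y_i=x_i+\sum_{h=1}^H V_h\sum_j p^h_{ij}x_j,\qquad x_i'=y_i+W_2\,\mathrm{ReLU}(W_1y_i+\mathbf b_1)+\mathbf b_2 .\tag{1}$$

The weight $p^h_{ij}$ is the softmax over $j$ of the *score* $\langle K_hx_j,Q_hx_i\rangle$. Here $K_h,Q_h\in\mathbb R^{r\times d}$ and $W_1\in\mathbb R^{m\times d}$. The matrix $V_h$ is either a free $d\times d$ matrix or a product of a $d\times r$ and an $r\times d$ matrix. "Almost every" refers to Lebesgue measure on the parameters.

Write $\nu(x)=x/\|x\|$. A *normalized layer* computes

$$y_i=x_i+\sum_{h=1}^H V_h\sum_j p^h_{ij}\nu(x_j),\qquad x_i'=y_i+f(\nu(y_i)),\tag{2}$$

where $f$ is a feedforward map. The score is now $\langle K_h\nu(x_j),Q_h\nu(x_i)\rangle$, and it is multiplied by an inverse temperature $\beta$ before the softmax. The value $\beta=\infty$ means averaging over the maximizers. The usual pre-RMSNorm block, with its residual stream measured in units of $\sqrt d$, has the *standard* value $\beta=d/\sqrt r$.

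**Two ways to loop.** The *pure loop* of [1] is $X\leftarrow\mathsf{TF}(X)$. The *injected loop* is $Y\leftarrow\nu(\mathsf{TF}(P+Y))$, where $P$ is fixed and $\nu$ acts on each column.

**Circuits and wires.** A *NAND network* is a directed graph in which every node has an incoming edge. At each step, every node becomes the NAND of its in-neighbors. We call an edge $e$ a *wire*, with source $\mathrm{src}(e)$ and target $\mathrm{tgt}(e)$. A wire is *on* when its source is $0$. The update rule is therefore:

> $(\star)$ A wire $e$ is on at the next step exactly when no wire into $\mathrm{src}(e)$ is on now.

A *NAND circuit* of depth $D$ has levels $0,\dots,D$, with wires between consecutive levels. We add one wire into each input node, which is on when that input bit is $1$, and one wire out of each output node. *Generation* $\tau$ consists of the wires into level $\tau$. The output wires form generation $D+1$. Rule $(\star)$ determines each generation from the previous one.

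**Lemma 1.** *Store each bit together with its complement. One step of a SUBLEQ machine with $S$ bits of memory, program included, is computed by a NAND circuit of constant depth and size $\mathrm{poly}(S)$.*

*Proof.* Fetching, loading, storing and branching are multiplexers. Subtraction and incrementing use carry lookahead. All have constant depth with unbounded fan-in. Push negations to the inputs, and use the fact that two NAND levels compute an OR of ANDs. ∎

Stacking $T$ copies of this circuit runs $T$ instructions. Identifying its outputs with its inputs gives a network that runs one instruction every $O(1)$ steps. It thus suffices to simulate NAND circuits and networks.

**Addresses.** We give distinct labels $v$ unit vectors $\mathbf c(v)$ whose pairwise inner products are at most $1-\theta$. For $n$ labels, equally spaced points in $\mathbb R^2$ achieve $\theta=n^{-2}$. Random sign vectors achieve $\theta=1/2$ in dimension $O(\log n)$.

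**Scales.** Each construction has a parameter $\Gamma\ge2$ and uses $M=\Gamma^{c_0}$, where $c_0$ is a large absolute constant. The symbols $\tilde O$ and $\tilde\Omega$ hide a factor $\Gamma^{O(1)}$ whose exponent does not depend on $c_0$. Thus $\tilde O(M^k)$ is smaller than $\tilde\Omega(M^{k+1/2})$. For vectors these symbols refer to the Euclidean norm.

## 4 Running Circuits on Almost Every Looped Transformer

We place all columns near one distant point. Seen from that point, the feedforward layers are affine, and each head strongly prefers the columns lying furthest in one direction. This direction changes from layer to layer, so it can serve as a clock. Each generation of wires waits where it will be visible at exactly one layer.

### 4.1 A Clock from Generic Weights

Number the layers applied by the pure loop as $\tau=0,1,\dots$. Index heads by $\alpha=(\tau,h)$, and omit $h$ when $h=1$. Given $\zeta_0\in\mathbb R^d$, define

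$$\bar\zeta_\tau=\Big(I+\sum_hV_{\tau,h}\Big)\zeta_\tau,\qquad J_\tau=I+W_{2,\tau}D_\tau W_{1,\tau},\qquad \zeta_{\tau+1}=J_\tau\bar\zeta_\tau,$$

where the diagonal $0/1$ matrix $D_\tau$ marks the positive entries of $W_{1,\tau}\bar\zeta_\tau$. Put $\Phi_\tau=J_{\tau-1}\cdots J_0$, with $\Phi_0=I$, and

$$\tilde K_\alpha=K_\alpha\Phi_\tau,\qquad \tilde Q_\alpha=Q_\alpha\Phi_\tau,\qquad \ell_\alpha=\tilde K_\alpha^\top Q_\alpha\zeta_\tau,$$

$$\lambda_\tau=(J_\tau V_\tau\Phi_\tau)^\top K_{\tau+1}^\top Q_{\tau+1}\zeta_{\tau+1},\qquad B_\tau=\begin{bmatrix}\tilde Q_{\tau-1}\\ \tilde K_\tau\\ \lambda_\tau^\top\end{bmatrix}\in\mathbb R^{(2r+1)\times d}.$$

In $B_0$, the first block is $Q_0$. The vector $\ell_\alpha$ is the direction that head $\alpha$ prefers. The matrix $B_\tau$ lets us set a column's query, key and value independently.

**Lemma 2.** *Let $r\ge3$ and $d\ge2r+1$. For almost every choice of weights there are $\zeta_0$ and $C$ such that all $J_\tau$ are invertible and the following holds. For all $N\ge1$ and $\Gamma\ge2^{CN^2}$, and for all layers $\tau\le N$:*

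- *(R1) every entry of $W_{1,\tau}\bar\zeta_\tau$ has absolute value at least $1/\Gamma$;*
- *(R2) $\|\ell_\alpha\|\ge1/\Gamma$, and $\|\nu(\ell_\alpha)-\nu(\ell_{\alpha'})\|\ge1/\Gamma$ for $\alpha\ne\alpha'$;*
- *(R3) the least singular value of $B_\tau$ is at least $1/\Gamma$.*

The proof is in Appendix A.1. We enlarge $C$ so that $\Gamma$ also bounds $d$, the norms of the weights, and the quantities that grow at most exponentially in $N$, such as $\|\Phi_\tau^{\pm1}\|$ and $\|\zeta_\tau\|$.

### 4.2 One Level of Gates per Layer

**Theorem 2.** *Let $r\ge3$, $d\ge2r+1$ and $L,H,m\ge1$. Almost every network of plain layers has the following property.*

*Take any $T\ge1$ and any NAND circuit of depth $TL-1$ with $w$ wires. There are a matrix $P$ with $n\le w+(H+2)(TL+1)$ columns, a vector $\mathbf o$, and an affine function $\psi$, all independent of the circuit's input, that work as follows. Add $\mathbf o$ to the column of each input wire whose bit is $0$, and run the pure loop $T$ times. Then $\psi$, applied to the column of each output wire, is within $1/4$ of that output bit.*

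*All columns have norm at most $2^p$, where $p=O(T^2+\log n)$ with a constant depending only on the network. The conclusion survives perturbing each column by $2^{-p}$ at the start and after every layer.*

*Proof.* Let $N=TL$ and $\Gamma=\max(n,2^{CN^2})$. We use the scales

$$a=M,\qquad b=M^2,\qquad \rho=M^3,\qquad R=M^4 .$$

Set $U_\alpha=\Phi_\tau^{-1}V_\alpha\Phi_\tau$, so that $\lambda_\tau=U_\tau^\top\ell_{\tau+1}$.

The columns form *groups* $\alpha=(\tau,h)$ with $0\le\tau\le N$. Each group has one *anchor*. Group $(\tau,1)$ also contains the wires of generation $\tau$ and, if $\tau<N$, two *guards* with signs $\pm$.

**Step 1 - Place the anchors.** Choose an isometry $E_\tau:\mathbb R^2\to\mathbb R^r$ whose image is orthogonal to $Q_\tau\zeta_\tau$. Let $f_\tau$ be a unit vector in this image. By (R3), $\|\tilde Q_\tau^\top f_\tau\|\ge1/\Gamma$ for $\tau<N$.

We claim that there are points $s_\alpha$ of norm at most $2\rho$ with

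$$\langle\ell_\alpha,s_\alpha-s_{\alpha'}\rangle=\tilde\Omega(\rho)\quad\text{for }\alpha'\ne\alpha,\tag{3}$$

$$|\langle f_\tau,\tilde Q_\tau(s_\alpha-s_{\tau+1})\rangle|=\tilde\Omega(\rho)\quad\text{for }\tau<N,\ \alpha\ne(\tau+1,1).\tag{4}$$

Take $s_\alpha=\rho(\nu(\ell_\alpha)+\epsilon_\alpha)$, where all coordinates of all $\epsilon_\alpha$ are independent and uniform in $[-1/(8d\Gamma^2),1/(8d\Gamma^2)]$. By (R2), $\langle\nu(\ell_\alpha),\nu(\ell_\alpha)-\nu(\ell_{\alpha'})\rangle\ge1/(2\Gamma^2)$, so (3) always holds. Each of the at most $n^2$ quantities in (4) is below $\eta\rho$ with probability $\tilde O(\eta)$. A union bound with suitable $\eta=\tilde\Omega(1)$ proves the claim.

**Step 2 - Pass to a moving frame.** Let $z_0=R\zeta_0$ and

$$z_{\tau+1}=J_\tau\Big(z_\tau+\sum_hV_{\tau,h}(z_\tau+\Phi_\tau s_{\tau,h})\Big)+W_{2,\tau}D_\tau\mathbf b_{1,\tau}+\mathbf b_{2,\tau}.$$

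Unrolling gives $z_\tau=R\zeta_\tau+\tilde O(\rho)$. Write the columns entering layer $\tau$ as $x_i(\tau)=z_\tau+\Phi_\tau\xi_i(\tau)$.

Suppose all $\xi_i(\tau)=\tilde O(\rho)$. Then $y_i=R\bar\zeta_\tau+\tilde O(\rho)$ for any attention weights. By (R1), every column has activation pattern $D_\tau$, and so

$$\xi_i(\tau+1)=\xi_i(\tau)+\sum_hU_{\tau,h}\Big(\sum_jp^h_{ij}\xi_j(\tau)-s_{\tau,h}\Big).\tag{5}$$

In particular, attending to a column located at $s_{\tau,h}$ causes no movement in this frame.

**Step 3 - Encode the wires.** For $\tau<N$, put

$$q_\tau=Q_\tau z_\tau+\tilde Q_\tau s_{\tau+1}=RQ_\tau\zeta_\tau+\tilde O(\rho).$$

By (R2), $\|q_\tau\|=\tilde\Omega(R)$. Use addresses in $\mathbb R^2$ with $\theta=n^{-2}$, and assign the following data to the columns $j$ of group $(\tau,1)$.

| Column | Query $g_j$ | Nominal key $\bar k_j$ | Price $\pi_j$ | Value $v_j$ |
|---|---|---|---|---|
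| anchor | $0$ | $0$ | $0$ | $0$ |
| guard $\pm$ | $0$ | $\pm bf_\tau$ | $2ab$ | $0$ |
| wire $e$ | $aE_{\tau-1}\mathbf c(\mathrm{src}(e))$ | $aE_\tau\mathbf c(\mathrm{tgt}(e))$ | $(1-\theta/2)a^2$ | $-a$ |

Generation $0$ has $g_j=0$, and generation $N$ has key $k_j=0$. For $\tau<N$, the actual key is

$$k_j=\bar k_j-(\langle\bar k_j,q_\tau\rangle+\pi_j)\,q_\tau/\|q_\tau\|^2 .$$

Since $\bar k_j\perp Q_\tau\zeta_\tau$, we have

$$\langle k_j,q_\tau\rangle=-\pi_j,\qquad k_j=\bar k_j+\tilde O(\|\bar k_j\|/M).\tag{6}$$

Let $\delta_j$ be the least-norm solution of $B_\tau\delta_j=(g_j,k_j,v_j)$. By (R3), it is $\tilde O(a)$ for wires and $\tilde O(b)$ for guards. All anchors have $\delta_j=0$.

**Step 4 - Specify the intended run.** At layer $\tau$, we want attention to behave as follows.

- In a head $h\ne1$, every column attends to anchor $(\tau,h)$.
- In head 1, a column of a group $\alpha\ne(\tau+1,1)$ attends to the guard of group $(\tau,1)$ whose sign is that of $\langle f_\tau,\tilde Q_\tau(s_\alpha-s_{\tau+1})\rangle$.
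- In head 1, a wire $e$ of generation $\tau+1$ attends to the on wires into $\mathrm{src}(e)$, with arbitrary weights, if there are any.
- In all remaining cases, head 1 attends to anchor $(\tau,1)$.

Call these the *designated* columns. An *ideal run* is a run whose attention weights are supported on them.

The guards make the movement of waiting columns independent of the data, so we can cancel it in advance. For $\alpha\ne(\tau+1,1)$, let $w_{\tau,\alpha}=U_\tau\delta_{j}$, where $j$ is the guard designated for $\alpha$. Let $w_{\tau,(\tau+1,1)}=0$. Define $P$ by giving column $j$ of group $\alpha=(t,h)$ the position

$$\xi_j(0)=s_\alpha+\delta_j-\sum_{\tau<t}w_{\tau,\alpha},$$

and put $\mathbf o=-a\ell_0/\|\ell_0\|^2$.

By (5) and induction on $\tau$, every ideal run has three properties.

1. Each column stays within $\tilde O(b)$ of the point $s_\alpha$ of its group.
2. On entering layer $\tau$, a column $j$ of group $(\tau+1,1)$ is at $s_{\tau+1}+\delta_j$.
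3. On entering layer $\tau$, a column $j$ of group $(\tau,h)$ is at $s_{\tau,h}+\delta_j+o_j$. Here $o_j=0$ unless $j$ is an off wire, in which case $o_j=\tilde O(a)$ and $\langle\ell_\tau,o_j\rangle=-a$.

For the last claim, an off input wire has $o_j=\mathbf o$. By $(\star)$, any other wire is off exactly when it attended to wires of the previous generation. Then $o_j=U_{\tau-1}\bar\delta$, where $\bar\delta$ is a convex combination of their vectors $\delta$. Hence $\langle\ell_\tau,o_j\rangle=\langle\lambda_{\tau-1},\bar\delta\rangle=-a$.

**Step 5 - Check the scores.** We show that, in every ideal run, each designated column outscores each undesignated one by at least $2M$.

Fix a head $\alpha=(\tau,h)$ and a querying column $i$. Measured relative to anchor $\alpha$, the score of column $j$ is

$$\langle\tilde K_\alpha(\xi_j-s_\alpha),\,Q_\alpha z_\tau+\tilde Q_\alpha\xi_i\rangle=R\langle\ell_\alpha,\xi_j-s_\alpha\rangle+\tilde O(\rho\,\|\xi_j-s_\alpha\|).$$

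If $j$ is outside group $\alpha$, then (3) bounds this by $-\tilde\Omega(R\rho)+\tilde O(Rb+\rho^2)=-\tilde\Omega(M^7)$. This settles the heads $h\ne1$.

Now let $h=1$ and let $j$ belong to group $(\tau,1)$. By (6), its relative score is

$$-\pi_j+\langle k_j,\tilde Q_\tau(\xi_i-s_{\tau+1})\rangle+R\langle\ell_\tau,o_j\rangle+\tilde O(\rho\|o_j\|).$$

An off wire therefore scores $-Ra+\tilde O(a\rho)\le-M^5/2$ for every $i$. For guards and on wires there are three cases.

- *Column $i$ is in a group $\alpha'\ne(\tau+1,1)$.* On wires score $\tilde O(M^4)$. The guards score $\pm b\langle f_\tau,\tilde Q_\tau(s_{\alpha'}-s_{\tau+1})\rangle+\tilde O(M^4)$. By (4), the designated guard wins by $\tilde\Omega(M^5)$.
- *Column $i$ is the anchor or a guard of group $(\tau+1,1)$.* Then $\tilde Q_\tau(\xi_i-s_{\tau+1})=g_i=0$. The scores are $-\pi_j\le-a^2/2$, so the anchor wins.
- *Column $i$ is a wire of generation $\tau+1$.* The guards score at most $-2ab+ab+\tilde O(ab/M)\le-ab/2$. An on wire $j$ scores
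$$a^2\big(\langle\mathbf c(\mathrm{tgt}(j)),\mathbf c(\mathrm{src}(i))\rangle-1+\theta/2\big)+\tilde O(a^2/M).$$
This is at least $\theta a^2/4$ if $\mathrm{tgt}(j)=\mathrm{src}(i)$, and at most $-\theta a^2/4$ otherwise.

Since $\theta a^2/4\ge2M$, the claimed margin holds.

**Step 6 - Read the output.** Define

$$\psi(x)=-a^{-1}\langle K_N^\top Q_N\zeta_N,\;x-z_N-\Phi_Ns_N\rangle .$$

For an output wire $j$ in an ideal run, $\psi(x_j(N))=-\langle\ell_N,\delta_j+o_j\rangle/a$. Since $k_j=0$, we have $\langle\ell_N,\delta_j\rangle=0$. So $\psi$ equals $0$ on an on wire and $1$ on an off wire, which is the output bit.

Appendix B shows that the true run, with perturbations of size $M^{-6}$, stays within $M^{-5}$ of an ideal run. All columns have norm $\tilde O(R)$, and $\log M=O(T^2+\log n)$. ∎

A shallower circuit can be padded with single-input gates. Together with Lemma 1, this gives the first row of Table 1.

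**The loop cannot be shortcut.** By Theorem 2, almost every fixed network decides every language in $\mathsf{P/poly}$, with polynomially many columns, bits and loops. Unless $\mathsf{P/poly}=\mathsf{NC/poly}$, polynomial-size circuits of polylogarithmic depth cannot predict its output.

**What about trained weights?** Training does not lead into the exceptional set.

**Corollary 1.** *Draw the weights from a distribution with a density and take finitely many gradient steps. Suppose each step uses a loss that is $C^2$ on an open set of full measure. For almost every choice of step sizes, the resulting network satisfies Theorem 2 with probability one.*

*Proof.* For fixed $W$, the polynomial $\eta\mapsto\det(I-\eta\nabla^2\mathcal L(W))$ equals $1$ at $\eta=0$, so it has finitely many roots. By Fubini's theorem, for almost every $\eta$ the gradient step is a local diffeomorphism on an open set of full measure. Preimages of null sets under such a map are null. Hence each iterate has a density. ∎

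**Must the precision grow with $T$?** For plain layers it must. We prove the following in Appendix A.2.

**Proposition 1.** *If $m\ge2d$, a nonempty open set of weights has this property. Any two inputs of equal length, with columns of norm at most $2^p$, are mapped by $N\ge p$ layers to matrices whose columns differ by at most $2^{p+1-N}$.*

For these weights, producing outputs that differ by $2^{-p}$ requires $p\ge(N-1)/2$.

## 5 Emulating a Stored-Program Computer with Normalized Layers

Theorem 2 uses each column for one gate operation. Normalization allows columns to be reused, because a long column barely turns when a bounded vector is added to it. We store the wiring in the directions of long columns, and the machine's state in small deviations from them.

### 5.1 `park` / `read`: Two Building Blocks

In this section the scales are

$$\rho=M^{-1},\qquad b=M^{-2},\qquad a=M^{-3},\qquad R=M^5 .$$

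Fix a unit vector $u$. For each of the $LH$ heads $\alpha$, put $\ell_\alpha=(I-uu^\top)K_\alpha^\top Q_\alpha u$.

One or two heads of the first layer, numbered $h=1,2$, are *working heads*. They jointly own the *working group* of columns. Every other head owns a group consisting of one anchor. Each group $g$ has a unit vector $\hat s_g\perp u$ and a *center* $s_g=\nu(u+\rho\hat s_g)$.

**Lemma 3 (`park`).** *Suppose $\langle\ell_\alpha,\hat s_g-\hat s_{g'}\rangle=\tilde\Omega(1)$ whenever $\alpha$ owns $g$ and $g'\ne g$. Suppose each column's direction is within $\tilde O(b)$ of its group's center. Then, in every head and for every query, the columns owned by that head outscore all others by $\tilde\Omega(\rho)$.*

*Proof.* We have $\langle K_\alpha(s_g-s_{g'}),Q_\alpha u\rangle=\rho\langle\ell_\alpha,\hat s_g-\hat s_{g'}\rangle/\sqrt{1+\rho^2}$. Substituting the actual directions changes this by $\tilde O(\rho^2+b)$. ∎

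The working group contains a column for each wire $e$, a *partner* $\bar e$ for each wire, and one *null* column $\varnothing$. A NAND network with $w$ wires thus uses $n\le2w+LH$ columns. The *level* $\mathrm{lev}(j)$ is $+1$ for an on wire, $-1$ for an off wire, and $0$ for partners and the null column.

Each working column has a key label and a query label in each working head.

- In head 1, both $e$ and $\bar e$ have key $\mathrm{tgt}(e)$, and $e$ has query $\mathrm{src}(e)$.
- In head 2, both $e$ and $\bar e$ have key $e$, and $e$ has query $e$.
- All remaining keys and queries are a special label $\varnothing$.

Let $s$ be the working center. Let $E_h$ be an isometry from the address space into $(Q_hs)^\perp$. We will choose vectors $\delta_j\perp s$, all of the same norm $\tilde O(b)$, such that

$$K_h\delta_j=aE_h\mathbf c(\mathrm{key}_h(j)),\qquad Q_h\delta_j=aE_h\mathbf c(\mathrm{query}_h(j)).\tag{7}$$

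The *nominal direction* of a working column is $p_j=(s+\delta_j)/\omega$, where $\omega=\sqrt{1+\|\delta_j\|^2}$ does not depend on $j$. For an anchor, $p_j$ is its group's center.

**Lemma 4 (`read`).** *Let $\theta=\tilde\Omega(1)$ and $0<\kappa\le a^2/M$. Suppose that in a working head, for all working columns $i,j$, the score of $j$ for $i$ is*

$$c_i+\langle K_hp_j,Q_hp_i\rangle+\kappa(\mathrm{lev}(j)+\epsilon_{ij}),\qquad|\epsilon_{ij}|\le1/3,$$

*where $c_i$ does not depend on $j$. Then the following columns outscore the other working columns by $\kappa/3$.*

- *For a wire $e$ in head 1: the on wires into $\mathrm{src}(e)$ if there are any, and otherwise the partners of the wires into $\mathrm{src}(e)$.*
- *For a wire $e$ in head 2: $e$ itself if it is on, and otherwise $\bar e$.*
- *For a partner or the null column: the null column.*

*Proof.* By (7), up to a term independent of $j$,

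$$\langle K_hp_j,Q_hp_i\rangle=(a/\omega)^2\langle\mathbf c(\mathrm{key}_h(j)),\mathbf c(\mathrm{query}_h(i))\rangle .$$

A mismatched label costs $\tilde\Omega(a^2)$, which exceeds $3\kappa$. Among matching columns, those of highest level win. ∎

### 5.2 A Stored-Program Computer in the Pure Loop

Assume that the feedforward maps $f_1,\dots,f_L$ are bounded on the unit sphere and are $C^2$ near some common unit vector $u$. This holds for all ReLU, GELU and SwiGLU networks, whatever their weights.

**Theorem 3.** *Let $H\ge2$, $r\ge3$ and $d\ge4r+10$, and fix such feedforward maps. For almost every choice of attention weights there is a constant $C$ with the following property, where $c$ is an absolute constant.*

*Take any NAND network with $w$ wires and any $T\ge1$. Let $n\le2w+LH$ be the number of columns described above, and let $(CnT)^c\le\beta\le\infty$. Then the pure loop simulates $T$ steps of the network on $n$ columns, one step per loop.*

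*Each wire's initial state selects one of two vectors for its column. Its state at any time is the sign of a fixed affine function of $X$. Columns have norm at most $(CnT)^c$, and each may be perturbed by $(CnT)^{-c}$ at the start and after every loop.*

*Proof.* Let $\Gamma=CnT$ and $\beta\ge M^8$. Use addresses in $\mathbb R^2$ and two working heads. Head 1 will write each wire's new state, and head 2 will erase its old one.

**Step 1 - Use genericity.** When $Q_\alpha u\ne0$, the linear map $K_\alpha\mapsto\ell_\alpha$ is onto $u^\perp$. So the $\ell_\alpha$ are in general position in $u^\perp$ for almost all weights.

Let $\Pi$ be the orthogonal projection onto $\{u,\ell_1-\ell_2\}^\perp$. For the group owned by $\alpha$, take $\hat s_g=\nu(\Pi\ell_\alpha)$. This is consistent because $\Pi\ell_1=\Pi\ell_2$. The vectors $\hat s_g$ are almost surely distinct, and

$$\langle\ell_\alpha,\hat s_g-\hat s_{g'}\rangle=\|\Pi\ell_\alpha\|\,(1-\langle\hat s_g,\hat s_{g'}\rangle)>0 .$$

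For large $C$, this verifies the first hypothesis of Lemma 3. Write $\hat s$ for the vector of the working group.

Let $G_l$ be the derivative of $f_l\circ\nu$ at $u$. Put

$$\mu_h=\sum_lG_l^\top\ell_h,\qquad\mathbf w=\sum_\alpha V_\alpha u+\sum_lf_l(u).$$

Let $Z$ be the space of vectors annihilated by $K_1,Q_1,K_2,Q_2$ and orthogonal to $u,\hat s,\mathbf w,\mu_1,\mu_2$. Then $\dim Z\ge5$.

The space $Z$ lies in $u^\perp$ and depends on the value matrices only through the vectors $V_\alpha u$. Condition on these vectors and vary $V_1,V_2$ on $u^\perp$; in the factored form, vary their right factors. Almost surely, the four functionals

$$\delta\mapsto\langle\ell_h,V_{h'}\delta\rangle,\qquad h,h'\in\{1,2\},\tag{8}$$

are linearly independent on $Z$. Almost surely, the rows of $K_1,Q_1,K_2,Q_2$ and $u^\top$ are independent too. We absorb all the resulting condition numbers into $C$.

**Step 2 - Encode the network.** Define $(\mathrm{val}_1,\mathrm{val}_2)$ to be $(0,-2)$ for wires, $(2,0)$ for partners, and $(0,0)$ for the null column. Let $\delta_j$ be the sum of three vectors.

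1. A solution of (7) that is orthogonal to $s$ and has norm $\tilde O(a)$. It exists because $s=u+O(\rho)$.
2. A vector in $Z$ of norm $\tilde O(b)$ on which each functional (8) takes the value $b\,\mathrm{val}_{h'}(j)$.
3. A vector in $Z$ on which (8) vanishes, scaled so that all $\delta_j$ have the same norm $\tilde O(b)$.

For working columns $j$, it follows that

$$p_j-p_\varnothing\in Z+\tilde O(a),\qquad\langle\ell_h,V_{h'}(p_j-p_\varnothing)\rangle=b\,\mathrm{val}_{h'}(j)+\tilde O(a).\tag{9}$$

Choose $\mathbf y$ with $\langle\ell_1,\mathbf y\rangle=\langle\ell_2,\mathbf y\rangle=1$. Start working columns at $Rp_j+b\,\mathrm{lev}(j)\,\mathbf y$ and anchors at $Rp_j$.

**Step 3 - Bound the drift.** Allow perturbations of size $a$. Each sublayer adds a vector of norm $\tilde O(1)$, and $T\le\Gamma$. So column $j$ has direction $p_j+\tilde O(1/R)$ throughout the run, and Lemma 3 always applies.

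After $t$ loops, write the working columns as

$$x_j=Rp_j+z+\Delta_j,\qquad\Delta_\varnothing=0 .$$

All directions are $u+\tilde O(\rho)$, so $z=t\mathbf w+\tilde O(\rho)$.

The directions within the working group differ by $\tilde O(b)$. Each non-working head gives every column the same output, up to an exponentially small error. Hence each loop changes $\Delta_j$ by $\tilde O(b)$, and $\Delta_j=\tilde O(b)$ throughout.

We prove by induction on $t\le T$ that

$$\langle\ell_h,\Delta_j\rangle=b\,\mathrm{lev}(j)+(t+1)\,\tilde O(a),\qquad h=1,2,\tag{10}$$

with a hidden factor independent of $t$. This gives the readout, since $\Delta_j$ is an affine function of $X$ and $(T+1)\tilde O(a)\le b/4$. It holds at $t=0$ by construction.

**Step 4 - Read.** Taylor expansion gives

$$\nu(x_j)=p_j+(I-p_jp_j^\top)(z+\Delta_j)/R+\tilde O(R^{-2}).$$

When we subtract the same expression for $\varnothing$, the common drift $z$ contributes

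$$-\big[(p_j-p_\varnothing)\langle p_j,z\rangle+p_\varnothing\langle p_j-p_\varnothing,z\rangle\big]/R .$$

By (9) and the definition of $Z$, both $K_h(p_j-p_\varnothing)$ and $\langle p_j-p_\varnothing,z\rangle$ are $\tilde O(a)$. Therefore

$$K_h(\nu(x_j)-\nu(x_\varnothing))=K_h(p_j-p_\varnothing)+K_h(I-uu^\top)\Delta_j/R+\tilde O(M^{-8}).$$

Take the inner product with $Q_h\nu(x_i)$. Use $\nu(x_i)=p_i+\tilde O(1/R)$ in the first term and $\nu(x_i)=u+\tilde O(\rho)$ in the second. The score of $j$ becomes

$$c_i+\langle K_hp_j,Q_hp_i\rangle+\langle\ell_h,\Delta_j\rangle/R+\tilde O(M^{-8}).$$

By (10), Lemma 4 applies with $\kappa=b/R=M^{-7}$. All but $ne^{-M/3}$ of the attention weight falls on the columns that it lists.

**Step 5 - Write and erase.** Over one loop, the feedforward maps change $\Delta_j$ by $\sum_lG_l(p_j-p_\varnothing)+\tilde O(\rho b+1/R)$. By (9) and $Z\perp\mu_h$, this changes $\langle\ell_h,\Delta_j\rangle$ by only $\tilde O(a)$.

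Partners read the null column, so the working heads also change their value of $\langle\ell_h,\Delta_j\rangle$ by only $\tilde O(a)$. For a wire $e$, by (9), the working heads change it by

$$2b\cdot\mathbf 1[\text{no wire into }\mathrm{src}(e)\text{ is on}]-2b\cdot\mathbf 1[e\text{ is on}]+\tilde O(a).$$

The second term returns the level to $-1$. The first raises it to $+1$ exactly when $(\star)$ requires. This proves (10) at time $t+1$. ∎

With $\beta=\infty$, the network is the same for all $n$ and $T$. Inputs of polynomial bit length then sustain exponentially many steps, enough to decide every language in $\mathsf{PSPACE}$.

### 5.3 Running Forever at the Standard Temperature

In the injected loop, the final normalization erases the old state and $P$ restores the wiring. One working head now suffices, and errors no longer accumulate. Write $K,Q,V,\ell$ for the quantities of this head, and put $\lambda=V^\top\ell$.

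**Definition 1.** A normalized network with $d\ge2r+3$ is *$\Gamma$-regular* if the following hold for some unit vector $u$.

1. $L$, $H$ and the operator norms of all attention matrices are at most $\Gamma$. Each $f_l$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz on the unit sphere.
2. $\|\ell_\alpha\|\ge1/\Gamma$, and $\|\nu(\ell_\alpha)-\nu(\ell_{\alpha'})\|\ge1/\Gamma$ for $\alpha\ne\alpha'$.
3. The matrix with row blocks $Q,K,\lambda^\top,u^\top$ has least singular value at least $1/\Gamma$.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds. Take a $\Gamma$-regular network and a NAND network with $w$ wires, and let $n=2w+LH$. Suppose $r\ge c\log n$ and $\beta\ge\Gamma^c\log n$.*

*Then there is $P\in\mathbb R^{d\times n}$, with columns of norm at most $\Gamma^c$, for which the injected loop simulates the NAND network forever, one step per loop. Each wire's initial state selects one of two vectors for its column of $Y$, and its state is always the sign of a fixed affine function of that column. Every column may be perturbed by $\Gamma^{-c}$ after every loop.*

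*Proof.* Use addresses in $\mathbb R^{r-1}$ with $\theta=1/2$, and assume $\beta\ge M^{14}\log n$.

**Step 1 - Encode the network.** Take $\hat s_g=\nu(\ell_\alpha)$ for the group owned by $\alpha$. Condition 2 gives the first hypothesis of Lemma 3.

Set $\mathrm{val}(j)=-1$ for wires, $+1$ for partners and $0$ for the null column. Condition 3 survives replacing $u$ by $s$ in the last row, up to a factor of two. So there are vectors $\delta_j\perp s$ of norm $\tilde O(a)$ that satisfy (7) and $\langle\lambda,\delta_j\rangle=a\,\mathrm{val}(j)$. Since $d\ge2r+3$, we can equalize their norms by adding vectors from the kernel of this system.

Define the *idle pass* as the pass on the columns $Rp_j$ in which every non-working head is forced to attend to its anchor, and the working head to the null column. Let $Y^\circ$ be its normalized output, and set $P_j=Rp_j-Y_j^\circ$. With $\Delta=Y-Y^\circ$, the input to the network has columns $Rp_j+\Delta_j$.

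We maintain the invariant

$$\|\Delta_j\|\le M^{-15/2}\ \text{ for all }j,\qquad|M^8\langle\ell,\Delta_j\rangle-\mathrm{lev}(j)|\le1/4\ \text{ for working }j.\tag{11}$$

Initially, take $\Delta_j=M^{-8}\,\mathrm{lev}(j)\,\ell/\|\ell\|^2$ for working columns and $\Delta_j=0$ for anchors.

**Step 2 - Read.** Within a pass, column $j$ is always $Rp_j+\tilde O(1)$, so Lemma 3 applies in every layer. In the first layer,

$$\nu(Rp_j+\Delta_j)=p_j+(I-uu^\top)\Delta_j/R+\tilde O(M^{-27/2}).$$

Working directions differ by $\tilde O(a)$, so the working scores are

$$c_i+\langle Kp_j,Qp_i\rangle+\langle\ell,\Delta_j\rangle/R+\tilde O(M^{-27/2}).$$

By (11), Lemma 4 applies with $\kappa=M^{-13}$. In every head, the weight on losing columns is at most $n^{1-M/3}\le M^{-20}$.

Thus the working head gives column $i$ the output $V(p_\varnothing+\gamma_i)+\tilde O(M^{-25/2})$, where $\gamma_i=\tilde O(a)$ is a convex combination of vectors $p_j-p_\varnothing$ with $j$ working. By Lemma 4 and $(\star)$, every working column has

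$$\langle\lambda,\gamma_i\rangle=(a/\omega)\,\mathrm{lev}'(i),$$

where $\mathrm{lev}'$ denotes its level at the next step.

**Step 3 - Restore the invariant.** After the first attention sublayer, column $i$ differs from its value in the idle pass by $V\gamma_i+\tilde O(M^{-15/2})$.

Every later sublayer sees only directions. It therefore changes this difference by at most $\tilde O(1/R)$ times the largest current difference, plus $\tilde O(M^{-20})$. The total change is $\tilde O(a/R)=\tilde O(M^{-8})$.

The final normalization is applied near $R(u+\tilde O(\rho))$. Hence

$$\Delta_i'=(I-uu^\top)V\gamma_i/R+\tilde O(M^{-9}).$$

It follows that $\Delta_i'=\tilde O(M^{-8})$, and that $M^8\langle\ell,\Delta_i'\rangle=\mathrm{lev}'(i)+\tilde O(1/M)$ for working $i$. These estimates survive an additional perturbation of size $M^{-9}$, and they imply (11). ∎

**Corollary 2.** *Let $d=Hr$ with $H\ge4$, use factored value matrices, and take the standard $\beta=d/\sqrt r$. Start from arbitrary attention matrices of norm at most $\Lambda$, where $\Lambda\ge1$, and feedforward maps that are bounded by $\Lambda$ and $\Lambda$-Lipschitz on the sphere. Add independent $\mathcal N(0,\sigma^2/d)$ noise to every attention parameter, where $0<\sigma\le1$.*

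*There is an absolute constant $c'$ such that, if $d\ge(\Lambda LH/\sigma)^{c'}\log^2n$, then with probability $1-e^{-\Omega(r)}$ the conclusion of Theorem 4 holds simultaneously for all NAND networks that use at most $n$ columns, with $\Gamma=(\Lambda LH/\sigma)^{O(1)}$.*

*Proof.* Appendix A.3 proves $\Gamma$-regularity. Since $\beta\ge\sqrt d$ and $r=d/H$, the other hypotheses follow. ∎

Starting from zero attention matrices with $\sigma=1$ gives Gaussian initialization.

## 6 Conclusion and Open Problems

Hand-designed weights are not needed to turn a looped transformer into a computer. For the layers and loop of [1], the weights that fail form a null set. With normalization, generic networks also have reusable memory, and with input injection, random networks can compute indefinitely.

Several questions remain open. None of our theorems combines the pure loop, a fixed finite temperature and an input length independent of the running time. We do not know whether random weights allow all three. The precision in Theorem 2 lies between $\Omega(T)$ and $O(T^2)$ bits. It would also be valuable to handle causal masks and small discrete vocabularies, and to learn whether prompt tuning finds inputs like ours.

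## A Omitted Proofs

### A.1 Generic weights: proof of Lemma 2

**Small values of polynomials.** Let $F$ be a nonzero integer polynomial in $k$ variables of degree at most $q$, and let $0<\eta\le1$. We claim that $|F|\ge\eta^{kq}$ on $[-A,A]^k$, outside a set of measure at most $2kq\eta(2A)^{k-1}$.

Use induction on $k$, starting from a nonzero integer. View $F$ as a polynomial in its last variable, and apply the claim to its leading coefficient. For each value of the other variables, exclude the points within $\eta$ of a complex root. They have length at most $2q\eta$. Factoring $F$ gives the bound.

**The relevant polynomials.** Fix any sequence of patterns $D_0,\dots,D_N$, whether or not it occurs. The following are then integer polynomials of degree $O(N)$ in the weights and $\zeta_0$:

- $\det J_\tau$;
- the entries of $W_{1,\tau}\bar\zeta_\tau$;
- $\det(B_\tau B_\tau^\top)$;
- the Gram determinants of the pairs $\ell_\alpha,\ell_{\alpha'}$ with $\alpha\ne\alpha'$.

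None vanishes identically. To see this, give all layers the same weights and set $W_2=0$, so that $J_\tau=I$. Value matrices not specified below are zero, and $e_i$ denotes a standard basis vector.

- For $W_{1,\tau}\bar\zeta_\tau$, take $W_1$ to be all ones and $\zeta_0=e_1$.
- For $B_\tau$, take $K=[I_r\ 0\ 0]$, $Q=[0\ I_r\ 0]$, $V=e_1e_d^\top$ in head 1, and $\zeta_0=e_{r+1}$. Then $\zeta_\tau=\zeta_0$ and $\lambda_\tau=e_d$. The rows of $B_\tau$ are distinct basis vectors.
- For two different head indices $h\ne h'$, take $\zeta_0=e_1$, $K_h^\top Q_he_1=e_1$ and $K_{h'}^\top Q_{h'}e_1=e_2$.
- For the same head index at different times, take $K_h=Q_h=[I_r\ 0]$, $V_h=e_2e_1^\top$ and $\zeta_0=e_1$. Then $\ell_{\tau,h}=e_1+\tau e_2$.

These value matrices have rank at most one, so the examples also cover the factored form.

**Conclusion.** For each $N$ there are $2^{O(N)}$ such polynomials, over all pattern sequences. Apply the claim with $\eta=2^{-c_1N}$, where $c_1$ is large enough that the exceptional measures are summable over $N$. By the Borel–Cantelli lemma, at almost every point all these polynomials have absolute value at least $2^{-O(N^2)}$ for all large $N$. Almost surely none of them is zero, so a larger constant covers the remaining $N$.

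By Fubini's theorem, almost every choice of weights has a suitable $\zeta_0$. The bounds hold in particular for the patterns that actually occur. All matrices and vectors involved have norm $2^{O(N)}$, so the determinant bounds give (R2) and (R3). ∎

### A.2 Weights that forget: proof of Proposition 1

Start with zero attention matrices and the feedforward map

$$y\mapsto y-\mathrm{ReLU}(y+2\cdot\mathbf 1)+\mathrm{ReLU}(-y-2\cdot\mathbf 1)+2\cdot\mathbf 1=0 .$$

Any additional hidden units have zero weights. Perturb all parameters by at most $\epsilon$, and measure matrices by their largest column norm.

A layer maps norm $A$ to at most $O(\epsilon)(A+1)$. For small $\epsilon$, this is at most $\max(1,A/2)$. After $p$ layers, both inputs therefore lie in the unit ball.

On that ball the attention sublayer is $(1+O(\epsilon))$-Lipschitz, uniformly in $n$, because softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Its outputs have norm at most $3/2$. There the first $2d$ hidden units have a fixed activation pattern, so the feedforward map is $O(\epsilon)$-Lipschitz. Each further layer thus halves the distance between the two matrices, which starts at no more than $2$. ∎

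### A.3 Perturbed weights are regular

Call a quantity *large* if it is at least $(\Lambda LH/\sigma)^{-O(1)}$. We use three standard Gaussian facts.

First, each perturbed matrix has norm at most $\Lambda+3\le4\Lambda$, except with probability $e^{-d/2}$.

Next, consider a vector with arbitrary mean and covariance $(t^2/d)I$, projected onto a fixed $k$-dimensional subspace. The second fact is that the projection has norm at least $\tfrac t2\sqrt{k/d}$, except with probability $e^{-\Omega(k)}$. The third is that, if $k\ge d/2$, its norm is at most $\eta$ with probability at most $(3\eta/t)^k$. This follows by multiplying the maximal density by the volume of the ball.

Fix any unit vector $u$. By the second fact, each $\|Q_\alpha u\|$ is large. Condition on $Q_\alpha$ and on the other heads. Applied to $K_\alpha^\top Q_\alpha u$, the same fact shows that $\|\ell_\alpha\|$ is large, as is its distance from each line $\mathbb R\ell_{\alpha'}$. This proves condition 2 of Definition 1.

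Let $A$ stack the working matrices $Q$ and $K$, so that $\|A\|\le8\Lambda$ and $A$ has $2r\le d/2$ rows. Take an $\eta/(16\Lambda)$-net of the unit sphere in $\mathbb R^{2r}$. By the third fact, the probability that $\|(I-uu^\top)A^\top y\|\le\eta$ at some net point is at most

$$(48\Lambda/\eta)^{d/2}(3\eta/\sigma)^{d-1}.$$

For $\eta=(\sigma/(100\Lambda))^4$ this is at most $e^{-d}$. Outside this event, for all $y$ and $t$,

$$\|A^\top y+tu\|\ge\max\big(\eta\|y\|/2,\ |t|-8\Lambda\|y\|\big).$$

So the matrix $A'$ with row blocks $Q,K,u^\top$ has a large least singular value $\eta'$.

Finally, write $V=OV'$, so that $\lambda=V'^\top O^\top\ell$. Given $K$ and $Q$, the second fact shows that $\|O^\top\ell\|$ is large. Given $O$ as well, it shows that $\lambda$ has a large distance $\eta''$ from the row space of $A'$. Then

$$\|A'^\top y+t\lambda\|\ge\max\big(\eta''|t|,\ \eta'\|y\|-|t|\,\|\lambda\|\big),$$

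which proves condition 3. The total failure probability is $O(L^2H^2)e^{-\Omega(r)}=e^{-\Omega(r)}$. ∎

## B Error Analysis

We complete Step 6 of Theorem 2. Given the true, perturbed run, define an ideal run $x^*$ by restricting the true attention weights to the designated columns and renormalizing them. Let

$$\epsilon_\tau=\max_i\|x_i(\tau)-x_i^*(\tau)\|,$$

so that $\epsilon_0\le M^{-6}$.

Suppose $\epsilon_\tau\le M^{-5}$. The ideal columns have norm $\tilde O(R)$, so the true and ideal scores differ by $\tilde O(R\epsilon_\tau)\le1$. By Step 5, the true attention puts weight at most $ne^{-M}$ on undesignated columns. The two attention averages therefore differ by at most $\epsilon_\tau+\tilde O(R)\,ne^{-M}$.

The feedforward map is globally Lipschitz. Hence, for a constant $C_1\ge1$ depending only on the weights,

$$\epsilon_{\tau+1}\le C_1\epsilon_\tau+\tilde O(R)\,ne^{-M}+M^{-6}\le C_1\epsilon_\tau+2M^{-6}.$$

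We may assume $C_1^N\le\Gamma$. It follows that $\epsilon_\tau\le2(N+1)\Gamma M^{-6}\le M^{-5}$ for every $\tau\le N$, which closes the induction. This error changes $\psi$ by less than $1/4$. ∎
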